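# A Short Proof of the Measurement Bounds for Compressed Sensing in Sensor Networks with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the links of a sensor network drop data at random, the fusion center sees a random subset of the rows of the measurement matrix. Joseph and Varshney gave network sizes that guarantee the restricted isometry property of these rows for the star, tree, and serial-star topologies. Their proof imports a covering argument and a concentration inequality, and then works out the distribution of the number of received measurements. We give a self-contained proof of all three theorems with the same constants. The covering argument is replaced by the parallelogram law: if $u$ is a most distorted sparse vector and $h$ is small, then one of $u+h$ and $u-h$ is almost as distorted. It therefore suffices to test a single random vector. The topology enters only through one expectation, which follows from the independence of the links.

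## I. Introduction

Compressed sensing allows a sensor network to report a sparse signal $x\in\mathbb R^N$ through a small number of linear projections. Sensor $i$ holds the $i$th entry of

$$y=Ax+w, \tag{1}$$

where $A\in\mathbb R^{m\times N}$ is a random matrix and $w$ is noise. These entries travel to a fusion center over links that may lose them.

**Definition 1** (Bernoulli erasure channel). A link with *probability of observability* $p\in[0,1]$ delivers its whole message with probability $p$, and delivers nothing otherwise.

Throughout, the links are independent of each other and of $A$. Let $\mathcal T\subseteq\{1,\dots,m\}$ index the measurements that arrive, and let $A_{\mathcal T}$ consist of the corresponding rows. The matrix that governs recovery is

$$\bar A=|\mathcal T|^{-1/2}A_{\mathcal T}. \tag{2}$$

If nothing arrives, we take $\bar A$ to be a zero row. The quality of $\bar A$ is measured by the restricted isometry property (RIP) of Candès and Tao [2].

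**Definition 2** (Restricted isometry constant). For a matrix $B$ with $N$ columns and $1\le s\le N$,

$$\delta_s(B)=\max\big\{\,\big|\|Bv\|^2-1\big| : \|v\|=1,\ \|v\|_0\le s\,\big\}. \tag{3}$$

Joseph and Varshney [1] showed that $\delta_s(\bar A)$ is small with high probability once the network exceeds an explicit size. This paper asks: *how little is needed to prove their bounds from the definitions?*

### A. Related literature

Oversampling as a remedy for erasures was studied in [3]. The high-probability bounds treated here are Theorems 1–3 of [1]. Their proofs rest on Lemma 9.8 and the proof of Theorem 9.11 in [4]. That is the method of Baraniuk, Davenport, DeVore, and Wakin [5] and of Mendelson, Pajor, and Tomczak-Jaegermann [6]: prove concentration for one vector, take a union bound over a net, and pass from the net to the sphere. A streamlined account is in [7].

The closest net-free argument that we know is due to Zhivotovskiy [8, Proposition 2], who follows the PAC-Bayesian method of Catoni and Oliveira. He bounds a sample covariance matrix by averaging a bilinear form over small balls inside larger ones, using the duality between entropy and exponential moments. We use the same nested balls, without the duality.

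The underlying principle is older. If a random function is nearly maximal on a set of definite measure, then Fubini's theorem controls its maximum. Salem and Zygmund used this for trigonometric polynomials [9], [10, Ch. 6], and Dixon used a random test vector to estimate extreme eigenvalues [11]. Our estimate for one vector is standard and is proved here for completeness. Its Gaussian integral appears in [12, Theorem 2.6] and [13, Section 2.1].

### B. Our contributions

The theorems belong to [1]. Our contribution is the proof, which uses no earlier result on random matrices or concentration.

- *Star topology:* We pass from one vector to all sparse vectors by the parallelogram law and the volume ratio of two balls (Lemma 2). No net, operator norm, or entropy is involved. The resulting bound (11) holds for every erasure mechanism independent of $A$.
- *Tree topology:* The theorem follows from (11) by conditioning on the link out of a relay.
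- *Serial-star topology:* The theorem follows from (11) by a first-order recursion along a branch.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The subspace of vectors supported in $\mathcal S\subseteq\{1,\dots,N\}$ is $\mathbb R^{\mathcal S}$.

## II. Star Topology

In a star network, each of the $m$ sensors has its own link to the fusion center, with probability of observability $p$. The measurement matrix is of the following type in all three topologies.

**Definition 3** (SubGaussian random matrix). The matrix $A$ is *subGaussian with parameter* $c>0$ if its entries are independent, have mean zero and variance one, and satisfy $\mathbb E e^{\theta A_{ij}}\le e^{c\theta^2}$ for all $\theta\in\mathbb R$.

Fix $1\le s\le N$, $\delta\in(0,1)$, and $\epsilon>0$, and put

$$C=\frac1{128c^2},\qquad d=e^{-C\delta^2},\qquad L=\frac43\,s\ln\frac{eN}{s}+\frac{14}{3}\,s+\frac43\ln\frac2\epsilon . \tag{4}$$

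As in [1], a threshold is read as $+\infty$ when the logarithm being inverted is zero. This happens exactly when no data can arrive.

**Theorem 1.** *Let $A$ be subGaussian with parameter $c$. If a star network has*

$$m\ \ge\ \left[\ln\frac1{1-p+pd}\right]^{-1}L \tag{5}$$

*sensors, then $\delta_s(\bar A)<\delta$ with probability at least $1-\epsilon$.*

*Proof.* See Appendix A.

### A. Sparse signal recovery guarantees

If $\delta_{2s}(B)<4/\sqrt{41}$, then every $s$-sparse $x$ is the unique vector of least $\ell_1$ norm with image $Bx$ [4, Theorem 6.12]. Suppose that $2s\le N$ and that (5) holds with $2s$ in place of $s$ and $\delta=4/\sqrt{41}$. Then, with probability at least $1-\epsilon$, basis pursuit recovers every $s$-sparse signal from the noiseless measurements that arrive.

### B. Special cases and dependence on parameters

Take $\epsilon<1$, so that $L>0$. At $p=1$, the threshold in (5) is the classical $L/(C\delta^2)$. It increases as $p$ decreases. It is always at least $1/p$ times the classical value, because $1-p+pd\ge d^{\,p}$ by the inequality of arithmetic and geometric means.

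### C. Comparison with existing work

- *Normalization.* The arXiv version of [1] prints the factor $|\mathcal T|^{-1}$ in place of $|\mathcal T|^{-1/2}$. This is a misprint: for $\pm1$ entries and $p=1$, it would give $\delta_s\ge1-1/m$. The concentration lemma applied in [1] corresponds to (2).
- *Constants.* The statements in [1] require only that $C$ depend on $c$ alone, and their proofs take $C$ from the one-vector inequality (8) below. Our proof also uses $C$ only through (8). Theorems 1–3 therefore hold for every $C$ for which (8) is valid, including the constant of [1].
- *Ingredients.* The table lists what each route needs once its citations are unfolded. The main saving is in the second row.

| Step | Covering route [1], [4] | Variational route [8] | This paper |
|---|---|---|---|
| One vector | Bernstein's inequality for subexponential variables | Orlicz-norm bounds for a bilinear form | A Gaussian integral and a power series |
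| All sparse vectors | Operator-norm form of $\delta_s$; maximal packing and its volume bound; passage from net to sphere; union bound | Entropy duality; PAC-Bayesian inequality; relative entropy of nested balls; union bound over supports | Parallelogram law; volume ratio; Fubini's theorem |
| Erasures | Distribution of the number of received rows, for each topology | Not treated | One expectation |

## III. Tree Topology

A tree network has $R$ relays with $K$ sensors each, so $m=RK$. A link from a sensor to its relay has probability of observability $p$. Each relay forwards everything it received over one link to the fusion center, which has probability of observability $q$.

**Theorem 2.** *Let $A$ be subGaussian with parameter $c$. If a tree network has*

$$R\ \ge\ \left[\ln\frac1{1-q+q(1-p+pd)^K}\right]^{-1}L \tag{6}$$

*relays, then $\delta_s(\bar A)<\delta$ with probability at least $1-\epsilon$.*

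*Proof.* See Appendix B.

For $q=1$, condition (6) is (5). For $K=1$, it is (5) with $pq$ in place of $p$.

## IV. Serial-Star Topology

A serial-star network has $R$ branches, each a chain of $K$ sensors. Every sensor appends its own measurement to whatever it received and passes the result on. The last sensor of each branch transmits to the fusion center. All $RK$ links have probability of observability $p$.

**Theorem 3.** *Let $A$ be subGaussian with parameter $c$. If a serial-star network has*

$$R\ \ge\ \left[\ln\frac{1-pd}{1-p+p(1-d)(pd)^K}\right]^{-1}L \tag{7}$$

*branches, then $\delta_s(\bar A)<\delta$ with probability at least $1-\epsilon$.*

*Proof.* See Appendix C.

For $K=1$, condition (7) is (5). For $p=1$, it becomes $RK\ge L/(C\delta^2)$.

## V. Conclusion

The three measurement bounds of [1] follow from testing the received matrix on one random sparse vector. The parallelogram law shows that this test detects a failure of the RIP often enough, and a Chernoff bound shows that the test rarely fires. The network affects the bound only through $\mathbb E\,d^{|\mathcal T|}$. Any other topology or loss process independent of $A$ can be handled by estimating this one number.

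## Appendix A: Proof of Theorem 1

### A. Toolbox

**Lemma 1** (One vector). *Let $A\in\mathbb R^{n\times N}$ be subGaussian with parameter $c$. For every unit vector $v$ and $0<\eta<1$,*

$$\mathbb P\big\{\,\big|n^{-1}\|Av\|^2-1\big|\ge\eta\,\big\}\le 2e^{-C\eta^2n}. \tag{8}$$

*Proof.* By independence, each entry $X$ of $Av$ satisfies $\mathbb EX^2=1$ and $\mathbb Ee^{\theta X}\le e^{c\theta^2}$. Put $\mu=1/(8c)$ and $W=\mu X^2$. If $g$ is an independent standard normal variable, then

$$\mathbb Ee^{W}=\mathbb Ee^{gX/(2\sqrt c)}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$

In particular, $\mu=\mathbb EW\le\mathbb E(e^W-1)\le\frac12$. For $|t|\le1$, comparing power series gives $e^{tW}\le1+tW+t^2(e^W-1)$, so

$$\mathbb Ee^{tW}\le1+t\mu+t^2/2\le e^{t\mu+t^2/2}.$$

The $n$ entries of $Av$ are independent, so $D=\mu(\|Av\|^2-n)$ satisfies $\mathbb Ee^{\pm tD}\le e^{nt^2/2}$. Take $t=\mu\eta$. Markov's inequality gives $\mathbb P\{|D|\ge tn\}\le2e^{-nt^2/2}$, which is (8). ∎

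**Lemma 2** (One random test vector). *For any random matrix $B$ with $N$ columns,*

$$\mathbb P\{\delta_s(B)\ge\delta\}\ \le\ 2\cdot5^s\binom Ns\,\sup_{\|v\|=1}\mathbb P\Big\{\,\big|\|Bv\|^2-1\big|\ge\tfrac78\delta\,\Big\}. \tag{9}$$

*Proof.* Let $Q(z)=\|Bz\|^2-\|z\|^2$, and call $z$ a *witness* if $|Q(z)|\ge\frac78\delta\|z\|^2$. Independently of $B$, choose a uniformly random set $\mathcal S$ of $s$ coordinates, and then a uniformly random point $Z$ in the ball of radius $5$ about the origin of $\mathbb R^{\mathcal S}$. Conditioning on $Z$, which is almost surely nonzero, shows that $\mathbb P\{Z\text{ is a witness}\}$ is at most the supremum in (9).

Now condition instead on $B$, and suppose that $\delta_s=\delta_s(B)\ge\delta$. Scale a maximizer in (3) to a vector $u$ of length $4$, so that $|Q(u)|=16\delta_s$. Let $\mathcal S_0$ be a set of $s$ coordinates containing its support. For $h\in\mathbb R^{\mathcal S_0}$ with $\|h\|\le1$, we have $|Q(h)|\le\delta_s$. The parallelogram law, for $Q$ and for $\|\cdot\|^2$, gives

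$$\begin{aligned}|Q(u+h)|+|Q(u-h)|&\ge|2Q(u)+2Q(h)|\ge30\,\delta,\\ \|u+h\|^2+\|u-h\|^2&=2\|u\|^2+2\|h\|^2\le34 .\end{aligned} \tag{10}$$

Since $30>\frac78\cdot34$, at least one of $u+h$ and $u-h$ is a witness. The map $h\mapsto-h$ preserves volume, so witnesses fill at least half of the unit ball about $u$ in $\mathbb R^{\mathcal S_0}$. That ball lies inside the ball of radius $5$ and has $5^{-s}$ times its volume. Also, $\mathcal S=\mathcal S_0$ with probability $\binom Ns^{-1}$. Averaging over $B$, we obtain

$$\mathbb P\{Z\text{ is a witness}\}\ \ge\ \tfrac12\,5^{-s}\binom Ns^{-1}\,\mathbb P\{\delta_s(B)\ge\delta\}.$$

Together with the first paragraph, this proves (9). ∎

### B. Proof of Theorem 1

First let $\mathcal T$ be any random set of rows independent of $A$. Condition on $\mathcal T$ and apply Lemma 1 to $A_{\mathcal T}$ with $\eta=\frac78\delta$. Since $\eta^2\ge\frac34\delta^2$, every unit vector $v$ satisfies

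$$\mathbb P\Big\{\,\big|\|\bar Av\|^2-1\big|\ge\tfrac78\delta\ \Big|\ \mathcal T\Big\}\le2\,d^{\,3|\mathcal T|/4}.$$

This also holds when $\mathcal T$ is empty, as the right side is then $2$. Take expectations, and apply Lemma 2 and Jensen's inequality:

$$\mathbb P\{\delta_s(\bar A)\ge\delta\}\ \le\ 4\cdot5^s\binom Ns\Big(\mathbb E\,d^{|\mathcal T|}\Big)^{3/4}. \tag{11}$$

Because $2\cdot5^s\le e^{7s/2}$ and $\binom Ns\le(eN/s)^s$, the prefactor is at most $2e^{7s/2}(eN/s)^s=\epsilon\,e^{3L/4}$. Hence

$$\mathbb E\,d^{|\mathcal T|}\le e^{-L}\quad\Longrightarrow\quad\mathbb P\{\delta_s(\bar A)\ge\delta\}\le\epsilon . \tag{12}$$

In a star network, the $m$ links are independent, so $\mathbb E\,d^{|\mathcal T|}=(1-p+pd)^m$. By (5), this is at most $e^{-L}$. ∎

## Appendix B: Proof of Theorem 2

With probability $1-q$, a relay delivers nothing. Otherwise, it delivers the output of a star with $K$ sensors. The $R$ relays are independent, so

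$$\mathbb E\,d^{|\mathcal T|}=\big[1-q+q(1-p+pd)^K\big]^R .$$

By (6), this is at most $e^{-L}$, and (12) applies. ∎

## Appendix C: Proof of Theorem 3

Let $n_K$ be the number of measurements delivered by a branch of length $K$, and put $\phi_K=\mathbb E\,d^{\,n_K}$, with $\phi_0=1$. If the last link fails, the branch delivers nothing. Otherwise, it delivers one measurement together with the output of a branch of length $K-1$. Thus $\phi_K=1-p+pd\,\phi_{K-1}$, and by induction

$$\phi_K=\frac{1-p+p(1-d)(pd)^K}{1-pd}.$$

The branches are independent, so $\mathbb E\,d^{|\mathcal T|}=\phi_K^R$. By (7), this is at most $e^{-L}$, and (12) applies. ∎
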